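\documentclass[journal,10pt,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithmicx}
\usepackage{algpseudocode}
\usepackage{algorithm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xs}{\mathbf{x}^{\ast}}

\begin{document}

\title{Target Sets of Random Nested Canalyzing Networks: An Exact Law and a Transition at Degree Exponent Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Boolean regulatory network can be driven to a fixed point by pinning some of its genes. We study how many genes must be pinned when the rules are nested canalyzing with independent, unbiased parameters, conditioned on the desired state being fixed. We first prove that, on every topology, the set of genes frozen by an intervention is distributed exactly as in the linear threshold model of social influence. This yields a characterization of the topologies on which a vanishing expected fraction of the genes suffices. We then analyze random networks of $n$ genes with independent in-degrees of finite mean, not all equal to one, and power-law out-degrees with exponent $\gamma$. For $2<\gamma<3$, the expected minimum number of pinned genes is $\Theta(\log n)$, and a greedy algorithm attains this order, although every feedback vertex set has linear size with high probability. For $\gamma>3$, the minimum size of a target set, which is the cost of control that tolerates transmission delays, is $n^{(\gamma-3)/(2\gamma-4)}$ up to logarithmic factors. For homogeneous networks it is $\sqrt{n}$ up to such factors. In these last two cases the order of the optimum without delays remains open.
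\end{abstract}

\section{Introduction}
\label{sec:intro}
Cell types and disease states are commonly modeled as attractors of a Boolean network whose nodes are genes. An intervention holds some genes, called input nodes, at the values that they take in a desired attractor. It succeeds if the other genes follow from every initial state. Since few genes can be manipulated at once, the usefulness of this form of control depends on how the required number of input nodes grows with the network.

Pinning a feedback vertex set always succeeds \cite{fiedler}, but such sets are large. Computations on published models find that small sets are often enough \cite{kim,borriello}. Clark, Lee, Alomair, Bushnell, and Poovendran \cite{clark} showed that the optimum cannot be approximated in the worst case unless $P=NP$. They proposed a sufficient condition, based on target set selection, that takes the update rules into account, and developed it for threshold and for nested canalyzing rules. In their simulations with threshold rules, scale-free networks needed fewer inputs than Erd\H{o}s--R\'enyi networks of equal average degree, and the number did not visibly grow with the network size. These observations raise the question of which topologies are cheap to control when the rules are typical rather than adversarial.

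This paper addresses that question for nested canalyzing rules, which make up most of the rules in published models \cite{kadelka}. Throughout, the parameters of the rules are independent fair bits, conditioned on the desired state being a fixed point. Our results are the following.
\begin{itemize}
\item On every topology, the set of nodes frozen by an input set is distributed as if each node copied one randomly chosen regulator (Theorem \ref{thm:law}). Hence the probability that a given set is a target set is a determinant, and the output of a greedy selection algorithm has an explicit law.

\item The expected minimum number of inputs is $o(n)$ if and only if a weighted count of the feedback loops of each fixed length is $o(n)$ (Theorem \ref{thm:char}).

\item In random networks with out-degree exponent $2<\gamma<3$, the expected minimum number of inputs is $\Theta(\log n)$. Repeatedly pinning the largest hub that is not yet frozen attains this order, whereas feedback vertex sets have size $\Theta(n)$ with high probability (Theorem \ref{thm:main}). Here and in the next item, the in-degrees are independent, have finite mean, and are not all one.

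\item For $\gamma>3$, the same algorithm uses $O(n^{\beta})$ inputs in expectation, where $\beta=(\gamma-3)/(2\gamma-4)$, and $\beta=1/2$ for homogeneous networks. With high probability, every target set has more than $n^{\beta}/\log^{5}n$ nodes, even if it is chosen with full knowledge of the rules (Theorem \ref{thm:main}). This bound applies to control that tolerates delays. We do not prove it for synchronous updating without delays.
\end{itemize}

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:model} defines the model. Section \ref{sec:general} treats arbitrary topologies. Section \ref{sec:power} treats scale-free and homogeneous networks. Open problems are collected in Section \ref{sec:conclusion}.

\section{Related Work}
\label{sec:related}
Random nested canalyzing networks were introduced by Kauffman, Peterson, Samuelsson, and Troein, who studied their stability under small perturbations \cite{kauffman03,kauffman04}. Paul, Kaufman, and Drossel \cite{paul} gave a phenomenological theory of freezing for two-input canalyzing rules on homogeneous networks. Their self-freezing loops underlie the lower bound in Theorem \ref{thm:char}. The distribution of rules that we use is called parameter-uniform in \cite{ghosh}, where it is shown to favor less sensitive rules than the uniform distribution on distinct functions. The two agree for in-degree at most two, and we make no claim about the latter otherwise.

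The nodes frozen by an intervention form its logical domain of influence \cite{yang}. Parmer, Rocha, and Radicchi \cite{parmer} treated the choice of inputs as an influence maximization problem and approached it by a mean-field approximation. Closest to Theorem \ref{thm:law} is the study of Newby, Za\~nudo, and Albert \cite{newby}. They found numerically that, for random nested canalyzing rules consistent with a signed graph, domains of influence correlate strongly with linear propagation scores. Theorem \ref{thm:law} is an exact statement of this kind for unbiased signs. Borriello and Daniels \cite{borriello} observed that control sets grow as the logarithm of the number of attractors, which differs from the scaling in $n$ studied here. For structural controllability of linear systems, degree heterogeneity increases the number of inputs \cite{liu}.

Several of our tools come from the study of spreading processes. Kempe, Kleinberg, and Tardos \cite{kempe} proved that the linear threshold model is equivalent to keeping at most one random incoming edge per node. Lemma \ref{lem:chain} is a form of their argument, and its content was also noted by Samuelsson and Socolar \cite{samuelsson}, who identified short loops as obstacles to complete freezing. Random orderings were used to construct target sets in \cite{ackerman}, and empirical processes were used to analyze spreading from random seeds in \cite{janson}. Optimal seeds for bootstrap percolation on random graphs were studied in \cite{feige,guggiola}. We are not aware of earlier proofs of the growth rates obtained here.

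\section{Model and Background}
\label{sec:model}
We define the random network and then the target set condition. We write $[k]=\{1,\ldots,k\}$, and logarithms are natural. An event holds \emph{with high probability} if its probability tends to one as $n\to\infty$.

\subsection{Regulatory Network Model}
The node set is $V=[n]$. Node $i$ has a ranked list $(j_{1},\ldots,j_{d})$ of regulators, where $d=d_{i}\geq 1$. The positions in the list are called \emph{slots}, and each slot $l$ gives an edge from $j_{l}$ to $i$. Self-loops and parallel edges are allowed. An unregulated gene can be represented by a self-loop.

The \emph{nested canalyzing} rule of node $i$ is specified by bits $a_{1},\ldots,a_{d}$ and $b_{1},\ldots,b_{d}$:
\begin{displaymath}
f_{i}(y_{1},\ldots,y_{d})=\left\{\begin{array}{ll}
a_{l}, & \mbox{if $l$ is the first slot with } y_{l}=b_{l},\\
\neg a_{d}, & \mbox{if there is no such slot.}
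\end{array}\right.
\end{displaymath}
The synchronous dynamics are $x_{i}(t+1)=f_{i}(x_{j_{1}}(t),\ldots,x_{j_{d}}(t))$.

\begin{definition}
\label{def:ensemble}
In a \emph{random nested canalyzing network}, the lists of the nodes are independent with arbitrary distributions, and all bits $a_{l},b_{l}$ are fair and independent of each other and of the lists. The network is then conditioned on a given state $\xs$ being a fixed point.
\end{definition}

The lists may be deterministic, so every fixed topology is covered, with fixed or random rankings. Given its list and its bits $b_{l}$, node $i$ outputs $x_{i}^{\ast}$ at $\xs$ with probability $1/2$. The conditioning therefore keeps the nodes independent, and its only effect is to prescribe the one bit $a_{l}$ that is used at $\xs$. We say that slot $l$ \emph{matches} if $b_{l}=x_{j_{l}}^{\ast}$.

Exchanging the two states of any node preserves the unconditioned distribution, so the choice of $\xs$ is immaterial. Each state is fixed with probability $2^{-n}$ before conditioning. Hence the expected cost of controlling $\xs$ also equals the expected sum of the costs of all fixed points of the unconditioned network.

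\subsection{Target Sets}
Pinning $S\subseteq V$ means that $x_{i}(t)=x_{i}^{\ast}$ for all $i\in S$ and all $t$. We call $S$ a \emph{control set} if the synchronous dynamics then reach $\xs$ from every initial state.

A set $X$ \emph{forces} node $i$ if $f_{i}(y)=x_{i}^{\ast}$ for every $y$ such that $y_{l}=x_{j_{l}}^{\ast}$ whenever $j_{l}\in X$. Let $\varphi_{i}(X)\in\{0,1\}$ indicate this event, and let $F(X)=\{i:\varphi_{i}(X)=1\}$. Each $\varphi_{i}$ is monotone, with $\varphi_{i}(\emptyset)=0$ and $\varphi_{i}(V)=1$. The \emph{closure} $\cl(S)$ is obtained from $X=S$ by replacing $X$ with $X\cup F(X)$ until it stops changing.

\begin{definition}
A set $S$ is a \emph{target set} if $\cl(S)=V$.
\end{definition}

This is the condition of \cite[Sec. IV-B]{clark}, with each rule written as the conjunction of its prime implicates and the auxiliary clause nodes eliminated. It has an exact dynamical meaning, which is a version of the classical link between ternary simulation and wire delays \cite{brzozowski}. In a \emph{delayed execution}, the unpinned coordinates of $\mathbf{x}(-1)$ and $\mathbf{x}(0)$ are arbitrary, and in computing $\mathbf{x}(t+1)$ each slot may read its regulator either at time $t$ or at time $t-1$.

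\begin{proposition}
\label{prop:delay}
A set $S$ is a target set if and only if, with $S$ pinned, every delayed execution is eventually constant and equal to $\xs$.
\end{proposition}

\begin{IEEEproof}
By induction, a node that enters $\cl(S)$ in round $r$ agrees with $\xs$ at all times $t\geq 2r$. Conversely, suppose that $U=V\setminus\cl(S)$ is nonempty, and let $\mathbf{z}$ differ from $\xs$ exactly on $U$. If the last two states are $\xs$ and $\mathbf{z}$, then each slot with a regulator in $U$ can read either value. Since $\cl(S)$ forces no node of $U$, each such node can output either value. Hence an execution can alternate between $\xs$ and $\mathbf{z}$ forever.
\end{IEEEproof}

\section{Input Selection on Arbitrary Topologies}
\label{sec:general}
We state the selection problem and a greedy algorithm, compute the law of its output, and determine when few inputs suffice.

\subsection{Problem Formulation and Algorithm}
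Let $\kappa$, $\tau$, and $\nu$ be the minimum sizes of a control set, a target set, and a feedback vertex set, respectively. Computing $\kappa$ is the gene selection problem of \cite{clark}. A feedback vertex set is a target set, because the other nodes are forced in topological order. Together with Proposition \ref{prop:delay}, this gives
$$\kappa\leq\tau\leq\nu .$$

All of our upper bounds come from Algorithm \ref{alg:greedy}. It returns a target set in polynomial time, since forcing can be tested by one pass through a list. The ordering that it uses may be random, but is always independent of the realized network.

\begin{algorithm}[!htp]
\caption{Greedy selection of input nodes along an ordering.}
\label{alg:greedy}
\begin{algorithmic}[1]
\Procedure{Ordered\_Selection}{$v_{1},\ldots,v_{n}$}
\State \textbf{Input}: An ordering $v_{1},\ldots,v_{n}$ of $V$
\State \textbf{Output}: A target set $S_{g}$
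\State $S_{g}\leftarrow\emptyset$
\For{$t=1,\ldots,n$}
\If{$v_{t}\notin\cl(S_{g})$}
\State $S_{g}\leftarrow S_{g}\cup\{v_{t}\}$
\EndIf
\EndFor
\State \Return{$S_{g}$}
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Mapping to a Network with One Regulator per Node}
Give slot $l$ of a list of length $d$ the weight $\lambda_{l}=2^{-\min\{l,d-1\}}$. These weights sum to one. Define a stochastic matrix $W$ by
$$W_{ij}=\E\sum_{l:\,j_{l}=j}\lambda_{l},$$
where the sum is over the slots of node $i$. For example, if $i$ has $d_{i}$ distinct regulators ranked uniformly at random, then $W_{ij}=1/d_{i}$ for each of them. The basic observation is that the probability of forcing is additive.

\begin{lemma}
\label{lem:linear}
Given the list of node $i$, the probability that $f_{i}$ becomes constant when the slots in a set $P$ are fixed at their values in $\xs$ is $\sum_{l\in P}\lambda_{l}$. Hence
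$$\Pr(\varphi_{i}(X)=1)=\sum_{j\in X}W_{ij}\qquad\mbox{for all }X\subseteq V.$$
\end{lemma}

\begin{IEEEproof}
Negating all the bits $a_{l}$ negates $f_{i}$. This preserves constancy and changes the output at $\xs$. Constancy is therefore independent of the conditioning in Definition \ref{def:ensemble}, which we may ignore.

We use induction on $d$, the case $d=1$ being clear. For $d\geq2$, the output is $a_{1}$ if $y_{1}=b_{1}$, and is otherwise given by an independent random rule $f'$ on slots $2,\ldots,d$. Let $p$ be the probability that $f'$ becomes constant. If $1\in P$, then $f_{i}$ becomes constant with probability $1/2+p/2$. If $1\notin P$, then $f'$ must become constant and equal to $a_{1}$, which has probability $p/2$. The claim follows, since $\lambda_{1}=1/2$ and each other slot has half the weight that it has in $f'$.
\end{IEEEproof}

Lemma \ref{lem:linear} concerns one set at a time. This is enough to describe any process that examines only an increasing sequence of sets.

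\begin{lemma}[cf. \cite{kempe,samuelsson}]
\label{lem:chain}
Let $(\varphi_{i})_{i\in V}$ be any independent random monotone functions from $2^{V}$ to $\{0,1\}$. Suppose that a procedure generates a finite sequence $X_{0}\subseteq X_{1}\subseteq\cdots$, where each step is determined by the sets $F(X_{t})$ seen so far. Then the law of the sequence $(X_{t},F(X_{t}))$ depends only on the numbers $\Pr(\varphi_{i}(X)=1)$. In particular, it is unchanged if each $\varphi_{i}(X)$ is replaced by $\one[\theta_{i}\leq\Pr(\varphi_{i}(X)=1)]$, where the $\theta_{i}$ are independent and uniform on $(0,1)$.
\end{lemma}

\begin{IEEEproof}
Fix a possible outcome of the procedure. It occurs exactly when each $\varphi_{i}$ first equals one at a prescribed place $t_{i}$ along a prescribed chain of sets. By monotonicity, the probability of this for node $i$ is $\Pr(\varphi_{i}(X_{t_{i}})=1)-\Pr(\varphi_{i}(X_{t_{i}-1})=1)$. Here the first term is read as $1$ if $\varphi_{i}$ never equals one on the chain, and the second as $0$ if $t_{i}=0$. These probabilities multiply over $i$.
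\end{IEEEproof}

Let $M:V\to V$ be a random map with independent values and $\Pr(M(i)=j)=W_{ij}$. The \emph{orbit} of $v$ is $O(v)=\{v,M(v),M^{2}(v),\ldots\}$. Given an ordering of $V$, we call $v$ a \emph{record} if it comes first among the nodes of $O(v)$.

\begin{theorem}
\label{thm:law}
In any random nested canalyzing network, for each fixed $S$, the set $\cl(S)$ has the same law as $\{v:O(v)\cap S\neq\emptyset\}$. For each ordering, the output $S_{g}$ of Algorithm \ref{alg:greedy} has the same law as the set of records of $M$.
\end{theorem}

\begin{IEEEproof}
Both the computation of $\cl(S)$ and Algorithm \ref{alg:greedy}, with the closure maintained incrementally, examine increasing sequences of sets. By Lemmas \ref{lem:linear} and \ref{lem:chain}, we may replace $\varphi_{i}(X)$ by $\one[M(i)\in X]$. The closure of $S$ then consists of the nodes whose orbits meet $S$. Before step $t$ of the algorithm, $\cl(S_{g})=\cl(\{v_{1},\ldots,v_{t-1}\})$. Hence $v_{t}$ is selected exactly when its orbit contains no earlier node.
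\end{IEEEproof}

By \cite{kempe}, the first statement says that $\cl(S)$ is distributed as the final active set of the linear threshold model with weights $W$.

\begin{corollary}
\label{cor:general}
The following hold in any random nested canalyzing network.
\begin{enumerate}
\item The probability that $S$ is a target set is the principal minor of $I-W$ indexed by $V\setminus S$.
\item The function $S\mapsto\E|\cl(S)|$ is monotone and submodular.
\item Suppose that the topology is fixed and that weights $z_{v}\geq0$ sum to at least one on each directed cycle. Then a suitable random ordering gives $\E|S_{g}|\leq\sum_{v}z_{v}$.
\item If $W_{ij}\leq1/d_{0}$ for all $i,j$, then a uniformly random ordering gives $\E|S_{g}|\leq2n/\sqrt{d_{0}}$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
All orbits meet $S$ exactly when the arcs $(i,M(i))$, $i\notin S$, form a forest rooted at $S$. By the directed matrix-tree theorem \cite{chaiken}, the total weight of these forests is the stated minor. The second claim holds because each function $S\mapsto\one[O(v)\cap S\neq\emptyset]$ is monotone and submodular.

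For the third claim, order the nodes by independent exponential variables with rates $z_{v}$, placing nodes of rate zero last. Every orbit contains a cycle. Given $M$, node $v$ is therefore a record with probability $z_{v}/\sum_{u\in O(v)}z_{u}\leq z_{v}$.

For the fourth claim, $v$ is a record with probability $\E(1/|O(v)|)$. An orbit that has visited $r$ distinct nodes closes at the next step with probability at most $r/d_{0}$. Thus the sizes $r\leq\sqrt{d_{0}}$ contribute at most $1/\sqrt{d_{0}}$ to this expectation, and so do the larger sizes.
\end{IEEEproof}

\subsection{Topologies That Need Few Inputs}
For a cycle $C=(i_{1},\ldots,i_{r})$ of distinct nodes, $r\geq1$, let $W(C)=W_{i_{1}i_{2}}\cdots W_{i_{r}i_{1}}$. We call $i_{t+1}$ the \emph{predecessor} of $i_{t}$, with indices modulo $r$. Define
$$m_{L}=\sum_{|C|\leq L}W(C),$$
which is the expected number of cycles of $M$ of length at most $L$.

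\begin{theorem}
\label{thm:char}
In any random nested canalyzing network and for all integers $L,h\geq1$,
$$2^{-(h+1)L}\left(m_{L}-2^{-h}n\right)\leq\E\kappa\leq\E\tau\leq\frac{2n}{L}+L^{3}m_{L}.$$
Hence, for a sequence of such networks, the following are equivalent: $\E\kappa=o(n)$; $\E\tau=o(n)$; and $m_{L}=o(n)$ for each fixed $L$.
\end{theorem}

\begin{IEEEproof}
For the upper bound, let $O_{L}(v)=\{v,\ldots,M^{L-1}(v)\}$ and $t_{u}=\sum_{v}\Pr(u\in O_{L}(v))$. Since $\sum_{u}t_{u}\leq nL$, the set $H=\{u:t_{u}>L^{2}\}$ has at most $n/L$ nodes. Place $H$ first, and order the other nodes uniformly at random. The orbit of a record outside $H$ avoids $H$. Such records with $|O(v)|>L$ number at most $n/L$ in expectation.

For each remaining record $v$, the set $O_{L}(v)$ meets a cycle $C$ of $M$ with $|C|\leq L$ and $C\cap H=\emptyset$. For fixed $C$, whether $O_{L}(v)$ meets $C$ depends only on the values of $M$ outside $C$. Thus $C$ contributes at most $W(C)\sum_{u\in C}t_{u}\leq L^{3}W(C)$ records in expectation. Theorem \ref{thm:law} gives the upper bound.

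For the lower bound, call slot $l$ of node $i$ \emph{locking} if slots $1,\ldots,l$ do not match, $a_{1}=\cdots=a_{l}\neq x_{i}^{\ast}$, and either $l=d$ or slot $l+1$ matches. A node has at most one locking slot. Given the list, slot $l$ is locking with probability $2^{-2l-1}$ if $l<d$ and $2^{-2d+1}$ if $l=d$. Both values are at least $2^{-l-1}\lambda_{l}$.

If the regulator in a locking slot disagrees with $\xs$, then so does the output, whatever the other slots hold. A cycle of locking slots that starts in disagreement with $\xs$ therefore stays so unless it contains a pinned node. These cycles are disjoint, so their number is at most $\kappa$.

Generate $M$ by letting each node draw its list and choose slot $l$ with probability $\lambda_{l}$. At most $2^{-h}n$ nodes in expectation choose a slot beyond $h$. Hence $M$ has in expectation at least $m_{L}-2^{-h}n$ cycles of length at most $L$ that use only slots $1,\ldots,h$. Passing from chosen slots to locking slots multiplies the probability of each such cycle by at least $2^{-(h+1)L}$. This proves the lower bound. The equivalence follows by letting $n\to\infty$ first, and then $L\to\infty$ in the upper bound or $h\to\infty$ in the lower bound.
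\end{IEEEproof}

For fixed topologies of bounded in-degree, the nonzero entries of $W$ are bounded away from zero. The condition then says that there are $o(n)$ feedback loops of each fixed length.

\subsection{Generalization to Correlated Outputs}
The upper bounds persist when consecutive slots tend to have the same output.

\begin{proposition}
\label{prop:correlated}
Suppose that, before conditioning, $a_{1}$ is fair and each $a_{l+1}$ independently equals $a_{l}$ with probability $\vartheta\geq1/2$. Then, for every ordering, $\E|S_{g}|$ is at most the expected number of records of $M$.
\end{proposition}

\begin{IEEEproof}
As in Lemma \ref{lem:linear}, we may ignore the conditioning. Fix a proper subset $P$ of the slots, and call the others free. If $l$ is the first matching slot in $P$, the rule becomes constant exactly when $a_{l}$ equals the outputs of all earlier free slots. If no slot of $P$ matches, it becomes constant exactly when all free slots have output $\neg a_{d}$. This is impossible if $d\notin P$. If $d\in P$, this case is as likely as the case $l=d$, and the two conditional probabilities add up to the probability that all free outputs agree.

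The forcing probability is thus a nonnegative combination, with coefficients independent of $\vartheta$, of probabilities that specified outputs agree. Outputs $t$ slots apart agree with probability $(1+(2\vartheta-1)^{t})/2\geq1/2$, independently over nonoverlapping stretches. So $\Pr(\varphi_{i}(X)=1)\geq\sum_{j\in X}W_{ij}$. Using the same $\theta_{i}$ in Lemma \ref{lem:chain} for $\vartheta$ and for $1/2$ shows that $\Pr(v_{t}\notin\cl(\{v_{1},\ldots,v_{t-1}\}))$ is largest at $\vartheta=1/2$.
\end{IEEEproof}

\section{Scale-Free and Homogeneous Networks}
\label{sec:power}
We return to fair, independent bits and determine the effect of the out-degree distribution.

\subsection{Scaling of the Number of Inputs}
Fix $\alpha\geq0$. Each node draws its in-degree $d$ from a fixed distribution on $\{1,2,\ldots\}$ with
$$\overline{d}=\E d<\infty,\qquad s=\Pr(d\geq2)>0 .$$
It then draws its regulators independently from the distribution $\pi_{j}=j^{-\alpha}/\sum_{i\leq n}i^{-\alpha}$. For $\alpha>0$ the expected out-degrees $\overline{d}n\pi_{j}$ follow a power law with exponent $\gamma=1+1/\alpha$. The case $\alpha=0$ is the homogeneous network of Erd\H{o}s--R\'enyi type. Here $W_{ij}=\pi_{j}$, and we write
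$$\pi(X)=\sum_{j\in X}\pi_{j},\qquad P_{k}=\pi([k]),\qquad Q_{k}=\sum_{j>k}\pi_{j}^{2}.$$

\begin{theorem}
\label{thm:main}
In this network, let $S_{g}$ be the output of Algorithm \ref{alg:greedy} for the ordering $1,\ldots,n$.
\begin{enumerate}
\item The quantities $\E\kappa$, $\E\tau$, and $\E|S_{g}|$ are all $\Theta(1)$ if $\alpha>1$, all $\Theta(\log\log n)$ if $\alpha=1$, and all $\Theta(\log n)$ if $1/2<\alpha<1$.
\item If $\alpha=1/2$, they are all $\Omega(\log n)$ and $O(\log^{2}n)$.
\item If $0\leq\alpha<1/2$, let $\beta=(1-2\alpha)/(2-2\alpha)$. Then $\E|S_{g}|=O(n^{\beta})$, and $\tau>n^{\beta}/\log^{5}n$ with high probability. Also $\E\kappa=\Omega(\log n)$.
\item If $\alpha<1$, then $\nu=\Theta(n)$ with high probability.
\end{enumerate}
The implied constants depend only on $\alpha$ and the in-degree distribution.
\end{theorem}

Table \ref{table:summary} restates the bounds in terms of $\gamma$. Since $\kappa\leq\tau\leq|S_{g}|$, the theorem follows from Propositions \ref{prop:upper}--\ref{prop:hard} below.

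\begin{table}[!htp]
\centering
\caption{Order of the Expected Minimum Number of Inputs}
\label{table:summary}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Out-degrees} & \textbf{Synchronous ($\kappa$)} & \textbf{With delays ($\tau$)}\\
\hline
$1<\gamma<2$ & $1$ & $1$\\
\hline
$\gamma=2$ & $\log\log n$ & $\log\log n$\\
\hline
$2<\gamma<3$ & $\log n$ & $\log n$\\
\hline
$\gamma=3$ & between $\log n$ and $\log^{2}n$ & between $\log n$ and $\log^{2}n$\\
\hline
$\gamma>3$, $\beta=(\gamma-3)/(2\gamma-4)$ & between $\log n$ and $n^{\beta}$ & between $n^{\beta}/\log^{5}n$ and $n^{\beta}$\\
\hline
Homogeneous & between $\log n$ and $\sqrt{n}$ & between $\sqrt{n}/\log^{5}n$ and $\sqrt{n}$\\
\hline
\end{tabular}
\end{table}

We use two standard results. The first is Bernstein's inequality: a sum of independent centered variables, each at most $b$ in absolute value and with total variance at most $\sigma^{2}$, exceeds $\sqrt{2\sigma^{2}x}+bx$ in absolute value with probability at most $2e^{-x}$. The second is the limit theorem for weighted empirical processes \cite[Ch. 3]{shorack}. If the $\theta_{i}$ are independent and uniform, $\sum_{i}z_{ni}^{2}=1$, and $\max_{i}|z_{ni}|\to0$, then $p\mapsto\sum_{i}z_{ni}(\one[\theta_{i}\leq p]-p)$ converges in distribution, in the uniform norm, to a Brownian bridge.

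\subsection{Upper Bounds}

\begin{proposition}
\label{prop:upper}
We have
\begin{equation}
\label{eq:upper}
\E|S_{g}|\leq\sum_{k=1}^{n}\left(\frac{\pi_{k}}{P_{k}}+\min\left\{1,\frac{Q_{k}}{P_{k}^{2}}\right\}\right),
\end{equation}
and the upper bounds on $\E|S_{g}|$ in Theorem \ref{thm:main} hold.
\end{proposition}

\begin{IEEEproof}
Until it closes, the orbit of $k$ follows a sequence of independent draws from $\pi$. If $k$ is a record, then either the first draw in $[k]$ equals $k$, or some $j>k$ is drawn twice before any draw in $[k]$. The first event has probability $\pi_{k}/P_{k}$. The second has probability at most $\sum_{j>k}(\pi_{j}/(P_{k}+\pi_{j}))^{2}\leq Q_{k}/P_{k}^{2}$. Theorem \ref{thm:law} now gives (\ref{eq:upper}).

The ratio $\pi_{k}/P_{k}$ is $\Theta(k^{-\alpha})$ for $\alpha>1$, $\Theta(1/(k\log(k+1)))$ for $\alpha=1$, and $\Theta(1/k)$ for $\alpha<1$. For $\alpha>1/2$ we have $Q_{k}=O(k\pi_{k}^{2})=O(\pi_{k}P_{k})$, so the second term is at most a constant times the first. For $\alpha=1/2$ we have $Q_{k}/P_{k}^{2}=O((\log n)/k)$. For $\alpha<1/2$ we have $Q_{k}/P_{k}^{2}=O((n^{\beta}/k)^{2-2\alpha})$, where $2-2\alpha>1$. Summing over $k$ gives each bound.
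\end{IEEEproof}

\subsection{Lower Bounds for Control Sets and Feedback Vertex Sets}
The locking cycles of Theorem \ref{thm:char} are too rare to give a logarithmic bound. We use instead cycles that sustain a perturbation as long as it cannot return to them by another route.

\begin{proposition}
\label{prop:kappa}
The value of $\E\kappa$ is $\Omega(1)$ for $\alpha>1$, $\Omega(\log\log n)$ for $\alpha=1$, and $\Omega(\log n)$ for $\alpha<1$.
\end{proposition}

\begin{IEEEproof}
For $\alpha>1$, the first slot of node $1$ is a locking self-loop with probability at least $\pi_{1}/8=\Omega(1)$. Assume now that $\alpha\leq1$.

Call a slot \emph{pivotal} if changing that slot alone changes the output at $\xs$. By Lemma \ref{lem:linear}, given the list, slot $l$ is pivotal with probability $\lambda_{l}$. For a cycle $C$, let $D(C)$ be the closure of $C$ under the monotone functions $\psi_{i}(X)=1-\varphi_{i}(V\setminus X)$. Then $V\setminus D(C)$ forces each of its own nodes. Call $C$ a \emph{trap} if each node of $C$ has exactly one slot with a regulator in $D(C)$, this regulator is its predecessor on $C$, and this slot is pivotal.

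Every control set meets every trap. Otherwise, start from the state that differs from $\xs$ exactly on the trap $C$. By induction on time, the nodes outside $D(C)$ always agree with $\xs$, and the nodes of $C$ always disagree.

Distinct traps are disjoint. Indeed, a node with a pivotal slot whose regulator is in $D(C)$ belongs to $D(C)$. So a trap $C'$ that meets $C$ lies in $D(C)$. A common node then has the same predecessor on both cycles, and repeating this gives $C'=C$. Thus $\kappa$ is at least the number of traps.

The set $D=D(C)$ depends only on the lists and rules outside $C$. Given $D$, the nodes of $C$ satisfy the trap condition independently, and a node with predecessor $j$ does so with probability $\pi_{j}\E_{d}(1-\pi(D))^{d-1}$. Hence
$$\Pr(C\mbox{ is a trap})\geq W(C)\left(1-\overline{d}\,|C|\,\E\pi(D)\right).$$
Since $\Pr(\psi_{i}(X)=1)=\pi(X)$, Lemma \ref{lem:chain} shows that $D$ has the law of $\{v:O(v)\cap C\neq\emptyset\}$. So $\E\pi(D)$ is the probability that independent draws from $\pi$ hit $C$ before their first repetition. This is at most $\rho\,\pi(C)$, where $\rho$ is the expected number of draws up to the first repetition. We have $\rho\leq2/\pi_{1}$. We also have $\rho=O(\sqrt{n})$, because the uniform distribution maximizes the probability that a given number of draws are distinct.

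Now sum over the cycles whose least node is $k$, for which $\pi(C)\leq|C|\pi_{k}$. Draw from $\pi$ until the first draw in $[k]$. The last draw equals $k$ with probability $\pi_{k}/P_{k}$, independently of the earlier draws. The number of draws is geometric, with second moment at most $2/P_{k}^{2}$. The earlier draws contain a repetition with probability at most $Q_{k}/P_{k}^{2}$. Therefore
$$\sum_{C}W(C)\geq\frac{\pi_{k}}{P_{k}}\left(1-\frac{Q_{k}}{P_{k}^{2}}\right),\qquad\sum_{C}W(C)|C|^{2}\leq\frac{2\pi_{k}}{P_{k}^{3}}.$$
As $Q_{k}\leq\pi_{k}\leq P_{k}/k$, the expected number of traps with least node $k$ is at least
$$\frac{\pi_{k}}{P_{k}}\left(1-\frac{1+2\overline{d}\rho}{kP_{k}}\right).$$
For $\alpha<1$ the second factor is $1-o(1)$ when $k\geq n^{4/5}$, since $P_{k}\geq k/n$. For $\alpha=1$ it is $1-o(1)$ when $k\geq\log^{3}n$, since $P_{k}\geq\pi_{1}=\Theta(1/\log n)$. Summing $\pi_{k}/P_{k}$ over these ranges completes the proof.
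\end{IEEEproof}

\begin{proposition}
\label{prop:fvs}
If $\alpha<1$, there is $\epsilon>0$ such that $\nu>\epsilon n$ with high probability.
\end{proposition}

\begin{IEEEproof}
Choose a constant $\zeta>0$ such that $P_{\lceil\zeta n\rceil}\leq s/20$ for large $n$, and fix $S$ with $|S|\leq\zeta n$. Starting from $X=S$, repeatedly add the least node whose regulators all lie in $X$. If $S$ is a feedback vertex set, this process reaches $V$, and so it passes through a set with $1/2\leq\pi(X)\leq1/2+\pi_{1}$.

For such a set and large $n$, the regulators of a node all lie in $X$ with probability $\E_{d}\,\pi(X)^{d}\leq1/2-s/5$. In the representation of Lemma \ref{lem:chain}, it follows that $X\subseteq S\cup\{i:\theta_{i}\leq1/2-s/5\}$. Hence
$$\sum_{i>\zeta n}\pi_{i}\one[\theta_{i}\leq1/2-s/5]\geq1/2-s/10 .$$
Each weight in this sum is at most $1/(\zeta n)$. By Bernstein's inequality, the event has probability $e^{-\Omega(n)}$, uniformly in $S$. A union bound over the sets of size at most $\epsilon n$ proves the claim for small $\epsilon$.
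\end{IEEEproof}

\subsection{Lower Bound for Target Sets}

\begin{proposition}
\label{prop:hard}
If $0\leq\alpha<1/2$, then $\tau>n^{\beta}/\log^{5}n$ with high probability.
\end{proposition}

A direct union bound fails, since by Corollary \ref{cor:general} a fixed set $S$ is a target set with probability $\pi(S)$. Theorem \ref{thm:law} cannot suffice either: a network with one regulator per node has the same matrix $W$, and its expected number of cycles is $O(\log n)$. The following lemma, which concerns two sets that need not be nested, separates the two cases. Here $\varphi$ denotes a function with the common law of the $\varphi_{i}$.

\begin{lemma}
\label{lem:overlap}
For all $A,B\subseteq V$,
$$\Pr(\varphi(A)=1,\ \varphi(B)=0)\leq\pi(A\setminus B)-\frac{s}{16}\,\pi(A\setminus B)\,\pi(B\setminus A).$$
\end{lemma}

\begin{IEEEproof}
The event $\{\varphi(A)=1,\varphi(A\cap B)=0\}$ has probability $\pi(A\setminus B)$. It is the disjoint union of the event in the lemma and the event $\{\varphi(A)=\varphi(B)=1,\varphi(A\cap B)=0\}$. The latter occurs if $d\geq2$, $j_{1}\in A\setminus B$, $j_{2}\in B\setminus A$, slots $1$ and $2$ match, $a_{2}=a_{1}$, and changing both slots changes the output at $\xs$. Given the other conditions, the last has probability $1$ if $d=2$ and $1/2$ if $d>2$. The total probability is at least $s\,\pi(A\setminus B)\pi(B\setminus A)/16$.
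\end{IEEEproof}

The proof of Proposition \ref{prop:hard} compares two processes. A reference process, started from a larger set of inputs, has stages at which its current set forces less weight than it contains. Lemma \ref{lem:overlap} shows that the process started from any small set stays close to the reference process. It therefore inherits this deficit and stops.

Set
$$\Lambda=\log n,\qquad k=\lfloor n^{\beta}/\Lambda^{5}\rfloor,\qquad\mu=\Lambda/\sqrt{n},\qquad q=\lceil1/(\mu k)\rceil .$$
Since $P_{k}=\Theta((k/n)^{1-\alpha})$ and $(1-\beta)(1-\alpha)=1/2$, we have
\begin{equation}
\label{eq:scales}
\sum_{i}\pi_{i}^{2}=O(1/n),\quad\pi_{1}=o(n^{-1/2}),\quad\pi_{k}=\Omega(1/n),\quad k\pi_{k}\leq P_{k}=O(n^{-1/2}\Lambda^{-5/2}),\quad k\leq\sqrt{n}/\Lambda^{5}.
\end{equation}
Let $R=[r]$, where $r$ is least with $P_{r}\geq\mu$. Then $\pi(R)=(1+o(1))\mu$, and $[k]\subseteq R$ for large $n$. Let $H_{j}=\{i\notin R:i\equiv j\bmod q\}$. Because $\pi$ is monotone, the weights of these sets differ by at most $\pi_{1}$, so $\pi(H_{j})=(1+o(1))\mu k$. The reference process will postpone the nodes of $H_{j}$ at stage $j$, which keeps its stages of comparable weight.

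Fix a constant $\delta\in(0,1/4)$ and put $T=\lceil k\log(1/\delta)\rceil$. A \emph{labeling} is a map $c:V\to[T+1]$. It defines a chain of sets by $B_{0}=\emptyset$, $B_{T+1}=V$, and
\begin{equation}
\label{eq:chain}
B_{j}=R\cup\{i:c_{i}<j\}\cup\{i\notin H_{j}:c_{i}=j\},\qquad1\leq j\leq T.
\end{equation}
It also defines
$$p_{j}=\pi(B_{j}),\qquad w_{j}=p_{j}-p_{j-1},\qquad V_{j}=\{i>k:c_{i}=j\},\qquad\Delta_{j}=\pi(V_{j})-w_{j}.$$
Let $\mathcal{E}_{c}$ be the event that $c_{i}=\min\{j:\varphi_{i}(B_{j})=1\}$ for every $i$. For fixed $c$, this event places a separate condition on each node. Given a constant $\Gamma_{0}$, we call $c$ \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] $\delta/(2k)\leq w_{j}\leq2/k$ for $j\leq T$, and $w_{T+1}\geq\delta/2$.
\item[(R2)] $\pi(\{i:c_{i}\leq j\}\setminus B_{j})\leq2\mu$ and $|\sum_{h\leq j}\Delta_{h}|\leq\mu$ for all $j$.
\item[(R3)] $\sum_{i\in V_{j}}\pi_{i}^{2}\leq\Gamma_{0}w_{j}/n$ and $|\Delta_{j}|\leq\Gamma_{0}\sqrt{w_{j}\Lambda/n}$ for all $j$.
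\item[(R4)] At least $\delta k/4$ indices $J\in[T-1]$ satisfy $\sum_{h\leq J}\Delta_{h}\leq-\delta/\sqrt{n}$.
\end{itemize}

\begin{lemma}
\label{lem:regular}
For each $\eta>0$ there are $\delta$ and $\Gamma_{0}$ such that, for large $n$, with probability at least $1-\eta$ the event $\mathcal{E}_{c}$ holds for some regular $c$.
\end{lemma}

\begin{IEEEproof}
We construct the chain from the network. Given $B_{j-1}$, start from $X=R\cup F(B_{j-1})$ and replace $X$ by $X\cup(F(X)\setminus H_{j})$ until it stops changing. Call the result $B_{j}$. By induction, $B_{j-1}\subseteq R\cup F(B_{j-1})$ and
$$B_{j}=R\cup F(B_{j-1})\cup(F(B_{j})\setminus H_{j}).$$
Let $c_{i}$ be the least $j$ with $i\in F(B_{j})$, where $B_{T+1}=V$. Then (\ref{eq:chain}) and $\mathcal{E}_{c}$ hold. The construction examines an increasing sequence of sets. By Lemma \ref{lem:chain}, we may compute the law of $c$ by taking $F(X)=\{i:\theta_{i}\leq\pi(X)\}$. Then $c_{i}=j$ means that $\theta_{i}\in(p_{j-1},p_{j}]$.

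With high probability, for all intervals $I\subseteq[0,1]$ and all $U\in\{V\setminus[k],V\setminus R,H_{1},\ldots,H_{q}\}$,
\begin{align}
\sum_{i\in U}\pi_{i}\one[\theta_{i}\in I]&=\pi(U)|I|+O\left(\sqrt{|I|\Lambda/n}+\pi_{k}\Lambda\right),\label{eq:dev1}\\
\sum_{i>k}\pi_{i}^{2}\one[\theta_{i}\in I]&=O\left(|I|/n+\pi_{k}^{2}\Lambda\right).\label{eq:dev2}
\end{align}
For endpoints that are multiples of $1/n$, this follows from Bernstein's inequality and a union bound. Any other interval lies between two such intervals, and the rounding errors are absorbed because $\pi_{k}=\Omega(1/n)$. The error in (\ref{eq:dev1}) is $o(\mu)$.

Taking weights in (\ref{eq:chain}) and applying (\ref{eq:dev1}) to $V\setminus R$ gives, for $j\leq T$,
$$\pi(\{i\in H_{j}:c_{i}=j\})=\pi(R)(1-p_{j})+o(\mu).$$
The set on the left is $\{i:c_{i}\leq j\}\setminus B_{j}$, which proves the first part of (R2). By (\ref{eq:dev1}), its weight is also $\pi(H_{j})w_{j}+o(\mu)$. Hence $kw_{j}=1-p_{j}+o(1)$, and so $1-p_{j}=e^{-j/k}+o(1)$, uniformly for $j\leq T$. This proves (R1).

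Let $Z(p)=\sum_{i>k}\pi_{i}(\one[\theta_{i}\leq p]-p)$. Then
\begin{equation}
\label{eq:Z}
\sum_{h\leq j}\Delta_{h}=Z(p_{j})-p_{j}P_{k}.
\end{equation}
This is $o(\mu)$, which completes (R2). By (\ref{eq:scales}) and (R1), both $\pi_{k}\Lambda$ and $w_{j}P_{k}$ are $O(\sqrt{w_{j}/n})$. So (R3) follows from (\ref{eq:dev1}) and (\ref{eq:dev2}) for a suitable $\Gamma_{0}$.

Finally, let $\sigma^{2}=\sum_{i>k}\pi_{i}^{2}$, so that $\sigma\geq1/(2\sqrt{n})$ for large $n$. The process $Z/\sigma$ converges to a Brownian bridge, which almost surely takes negative values. Choose $\delta$ so small that, with probability at least $1-\eta/2$, the bridge is below $-3\delta$ throughout some interval of length $\delta$ in $(0,1-2\delta)$. With probability at least $1-\eta/2-o(1)$, we then have $Z\leq-\delta/\sqrt{n}$ on such an interval. By (R1) and $p_{T-1}=1-\delta+o(1)$, the interval contains at least $\delta k/4$ of the points $p_{1},\ldots,p_{T-1}$. Now (\ref{eq:Z}) gives (R4).
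\end{IEEEproof}

The events $\mathcal{E}_{c}$ need not be disjoint, but their total probability is small enough for a union bound.

\begin{lemma}
\label{lem:count}
We have $\sum_{c}\Pr(\mathcal{E}_{c})\leq(e(n+1))^{T+1}$.
\end{lemma}

\begin{IEEEproof}
By Lemma \ref{lem:linear}, $\Pr(\mathcal{E}_{c})=\prod_{i}w_{c_{i}}$. Round each $w_{j}$ up to a multiple $\hat{w}_{j}$ of $1/n$. There are at most $(n+1)^{T+1}$ possible vectors $\hat{w}$. The labelings with a given $\hat{w}$ contribute at most $(\sum_{j}\hat{w}_{j})^{n}\leq(1+(T+1)/n)^{n}\leq e^{T+1}$.
\end{IEEEproof}

\begin{lemma}
\label{lem:fail}
Fix $\delta$, $\Gamma_{0}$, and $\Gamma>0$. For large $n$, every regular $c$ and every $S$ with $|S|\leq k$ satisfy
$$\Pr(S\mbox{ is a target set}\mid\mathcal{E}_{c})\leq e^{-\Gamma k\Lambda}.$$
\end{lemma}

\begin{IEEEproof}
All implied constants below are independent of $c$ and $S$. Given $\mathcal{E}_{c}$, the functions $\varphi_{i}$ are independent, and a node with label $h$ is forced by $X$ with probability
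$$g_{h}(X)=\Pr(\varphi(X)=1\mid\varphi(B_{h-1})=0,\ \varphi(B_{h})=1).$$
Build $\cl(S)$ from the empty set one node at a time, first adding the nodes of $S$ and then always the least forced node not yet added. Every set $A$ in this sequence satisfies $A\subseteq S\cup F(A)$. By Lemma \ref{lem:chain}, we may take $\varphi_{i}(X)=\one[\theta_{i}\leq g_{c_{i}}(X)]$, with new independent uniform variables $\theta_{i}$.

\emph{Step 1: Fluctuations.} For $h\in[T+1]$ and $y\in[0,1]$, let $Y_{h}(y)=\sum_{i\in V_{h}}\pi_{i}(\one[\theta_{i}\leq y]-y)$. Let $K_{h}$ be the least $K\geq\Lambda$ such that
\begin{equation}
\label{eq:K}
|Y_{h}(y)|\leq\sqrt{Kw_{h}\min\{y,1-y\}/n}+K\pi_{k}\qquad\mbox{for all }y\in[0,1].
\end{equation}
The $K_{h}$ are independent. By (R3), the variance of $Y_{h}(y)$ is at most $\Gamma_{0}w_{h}\min\{y,1-y\}/n$.

Suppose that (\ref{eq:K}) holds at all multiples of $1/n$ with its right side halved. By monotonicity of the indicators, passing to other values of $y$ costs an additional $O(\sqrt{K}/n)=o(K\pi_{k})$, so (\ref{eq:K}) holds everywhere. Bernstein's inequality therefore gives $\Pr(K_{h}>x)\leq2(n+1)e^{-\epsilon x}$ for all $x\geq\Lambda$ and some constant $\epsilon>0$. Hence $\E e^{\epsilon K_{h}/2}\leq n^{O(1)}$. Since $T=O(k)$, Markov's inequality gives a constant $\Gamma'$ such that
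\begin{equation}
\label{eq:budget}
\sum_{h}K_{h}\leq\Gamma'k\Lambda
\end{equation}
with probability at least $1-e^{-\Gamma k\Lambda}$. We now assume that (\ref{eq:budget}) holds and that $S$ is a target set, and derive a contradiction.

\emph{Step 2: The error needed to pass a stage with a deficit.} For each $h$ we have $\sum_{J\leq T}1/(1+|h-J|)=O(\Lambda)$. Averaging over the indices in (R4), we find one such index $J$ with
\begin{equation}
\label{eq:J}
\sum_{h}\frac{K_{h}}{1+|h-J|}=O(\Lambda^{2}).
\end{equation}
Let $A$ be the first set in the sequence with $\pi(A)\geq p_{J}$, so that $\pi(A)\leq p_{J}+\pi_{1}$. Write $g_{h}=g_{h}(A)$, and define
$$v_{h}=\left\{\begin{array}{ll}w_{h}(1-g_{h}),&h\leq J,\\ w_{h}g_{h},&h>J,\end{array}\right.
\qquad N=\sum_{h}\left(|Y_{h}(g_{h})|+|\Delta_{h}|\frac{v_{h}}{w_{h}}\right).$$
From here on, $A$ is treated as a fixed set in probabilities involving $\varphi$. We have
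$$\pi(V_{h}\cap F(A))=w_{h}g_{h}+\Delta_{h}g_{h}+Y_{h}(g_{h}),\qquad|g_{h}-\one[h\leq J]|=v_{h}/w_{h}.$$
Summing over $h>j$ gives, for $0\leq j\leq T$,
\begin{equation}
\label{eq:key}
\sum_{h>j}\pi(V_{h}\cap F(A))\leq\Pr(\varphi(A)=1,\ \varphi(B_{j})=0)+\sum_{j<h\leq J}\Delta_{h}+N.
\end{equation}
Take $j=0$. Since $A\subseteq S\cup F(A)$ and $\pi(S\cup[k])\leq2P_{k}$, the choice of $J$ gives $\pi(A)\leq2P_{k}+\pi(A)-\delta/\sqrt{n}+N$. By (\ref{eq:scales}), for large $n$,
\begin{equation}
\label{eq:Nlower}
N\geq\frac{\delta}{2\sqrt{n}}.
\end{equation}

\emph{Step 3: The set $A$ is close to $B_{J}$.} For $1\leq j\leq T$, let $e_{j}=\pi(A\setminus B_{j})$ and $u_{j}=\pi(B_{j}\setminus A)$. A node of $A\setminus B_{j}$ lies in $S\cup[k]$, in $\{i:c_{i}\leq j\}\setminus B_{j}$, or in $V_{h}\cap F(A)$ for some $h>j$. By (\ref{eq:key}), (R2), and Lemma \ref{lem:overlap},
$$e_{j}\leq2P_{k}+4\mu+N+e_{j}-\frac{s}{16}e_{j}u_{j}.$$
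By (\ref{eq:Nlower}), $\mu=O(\Lambda N)$. Hence $e_{j}u_{j}=O(\Lambda N)$.

For $j>J$, (R1) and $\pi_{1}=o(1/k)$ give $u_{j}\geq p_{j}-\pi(A)=\Omega((j-J)/k)$. For $j<J$, (R1) gives $e_{j}\geq\pi(A)-p_{j}=\Omega((J-j)/k)$. Using Lemma \ref{lem:overlap} once more, we obtain
\begin{align*}
\sum_{h>j}v_{h}&=\Pr(\varphi(A)=1,\ \varphi(B_{j})=0)\leq e_{j}=O\left(\frac{k\Lambda N}{j-J}\right),&&J<j\leq T,\\
\sum_{h\leq j}v_{h}&=\Pr(\varphi(B_{j})=1,\ \varphi(A)=0)\leq u_{j}=O\left(\frac{k\Lambda N}{J-j}\right),&&1\leq j<J.
\end{align*}
Add all these inequalities. Each $v_{h}$ with $h\notin\{J,J+1\}$ is counted at least $(1+|h-J|)/3$ times, and $v_{J},v_{J+1}\leq2/k$. Therefore
\begin{equation}
\label{eq:profile}
\sum_{h}(1+|h-J|)\,v_{h}=O\left(1/k+k\Lambda^{2}N\right).
\end{equation}

\emph{Step 4: The error is too small.} We have $w_{h}\min\{g_{h},1-g_{h}\}\leq v_{h}\leq w_{h}$ and $K_{h}\geq\Lambda$. So (\ref{eq:K}) and (R3) imply
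$$N\leq(1+\Gamma_{0})\sum_{h}\sqrt{K_{h}v_{h}/n}+\pi_{k}\sum_{h}K_{h}.$$
Bound the first sum by the Cauchy--Schwarz inequality, using (\ref{eq:J}) and (\ref{eq:profile}), and the second by (\ref{eq:budget}). With (\ref{eq:scales}), this gives
$$N^{2}=O\left(\frac{\Lambda^{2}}{nk}+\frac{k\Lambda^{4}N}{n}+P_{k}^{2}\Lambda^{2}\right)=o\left(\frac{1}{n}\right)+O\left(\frac{N}{\Lambda\sqrt{n}}\right).$$
Thus $N=o(n^{-1/2})$, which contradicts (\ref{eq:Nlower}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:hard}]
Fix $\eta>0$ and take $\delta,\Gamma_{0}$ from Lemma \ref{lem:regular}. There are at most $(n+1)^{k}$ sets of size at most $k$. By Lemmas \ref{lem:regular}--\ref{lem:fail}, for large $n$,
$$\Pr(\tau\leq k)\leq\eta+(e(n+1))^{T+1}(n+1)^{k}e^{-\Gamma k\Lambda}.$$
Since $T=O(k)$, the last term tends to zero if $\Gamma$ is a sufficiently large constant. As $\eta$ is arbitrary, $\tau\geq k+1>n^{\beta}/\log^{5}n$ with high probability.
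\end{IEEEproof}

\section{Conclusions and Future Work}
\label{sec:conclusion}
For nested canalyzing rules with independent, unbiased parameters, the nodes frozen by an intervention are described exactly by a random map. This description identifies the topologies that can be controlled from a vanishing fraction of their nodes. In the random networks of Section \ref{sec:power}, the expected size of a minimum target set changes from logarithmic to polynomial as the out-degree exponent crosses three. For every exponent, the expected size of the set found by pinning hubs greedily is within a polylogarithmic factor of this optimum. Below three, it is within a constant factor of the expected optimum over all control sets.

The main open problem is the order of $\kappa$ for $\gamma>3$ and for homogeneous networks, where we know only that its expectation lies between orders $\log n$ and $n^{\beta}$. A logarithmic upper bound would show that tolerating a delay of one time step raises the cost of control exponentially. The exact powers of the logarithm for $\gamma\geq3$ are also unknown. Cyclic attractors, prescribed edge signs, and the function-uniform distribution of \cite{ghosh} are not covered by Lemma \ref{lem:linear} and would need other methods.

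\begin{thebibliography}{99}

\bibitem{fiedler}
B.~Fiedler, A.~Mochizuki, G.~Kurosawa, and D.~Saito, ``Dynamics and control at feedback vertex sets. I: Informative and determining nodes in regulatory networks,'' \emph{Journal of Dynamics and Differential Equations}, vol.~25, pp. 563--604, 2013.

\bibitem{kim}
J.~Kim, S.-M. Park, and K.-H. Cho, ``Discovery of a kernel for controlling biomolecular regulatory networks,'' \emph{Scientific Reports}, vol.~3, 2013.

\bibitem{borriello}
E.~Borriello and B.~C. Daniels, ``The basis of easy controllability in Boolean networks,'' \emph{Nature Communications}, vol.~12, 2021.

\bibitem{clark}
A.~Clark, P.~Lee, B.~Alomair, L.~Bushnell, and R.~Poovendran, ``Combinatorial algorithms for control of biological regulatory networks,'' arXiv:1701.05273, 2017.

\bibitem{kadelka}
C.~Kadelka \emph{et al.}, ``A meta-analysis of Boolean network models reveals design principles of gene regulatory networks,'' \emph{Science Advances}, vol.~10, 2024.

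\bibitem{kauffman03}
S.~Kauffman, C.~Peterson, B.~Samuelsson, and C.~Troein, ``Random Boolean network models and the yeast transcriptional network,'' \emph{Proceedings of the National Academy of Sciences}, vol. 100, pp. 14796--14799, 2003.

\bibitem{kauffman04}
S.~Kauffman, C.~Peterson, B.~Samuelsson, and C.~Troein, ``Genetic networks with canalyzing Boolean rules are always stable,'' \emph{Proceedings of the National Academy of Sciences}, vol. 101, pp. 17102--17107, 2004.

\bibitem{paul}
U.~Paul, V.~Kaufman, and B.~Drossel, ``Properties of attractors of canalyzing random Boolean networks,'' \emph{Physical Review E}, vol.~73, 2006, arXiv:cond-mat/0511049.

\bibitem{ghosh}
A.~Ghosh and C.~Kadelka, ``Correcting hidden sampling biases in null models of canalizing Boolean networks,'' arXiv:2606.05196, 2026.

\bibitem{yang}
G.~Yang, J.~G.~T. Za\~nudo, and R.~Albert, ``Target control in logical models using the domain of influence of nodes,'' \emph{Frontiers in Physiology}, vol.~9, 2018.

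\bibitem{parmer}
T.~Parmer, L.~M. Rocha, and F.~Radicchi, ``Influence maximization in Boolean networks,'' \emph{Nature Communications}, vol.~13, 2022.

\bibitem{newby}
E.~Newby, J.~G.~T. Za\~nudo, and R.~Albert, ``Structure-based approach can identify driver nodes in ensembles of biologically-inspired Boolean networks,'' arXiv:2303.04888, 2023.

\bibitem{liu}
Y.-Y. Liu, J.-J. Slotine, and A.-L. Barab\'asi, ``Controllability of complex networks,'' \emph{Nature}, vol. 473, pp. 167--173, 2011.

\bibitem{kempe}
D.~Kempe, J.~Kleinberg, and \'E.~Tardos, ``Maximizing the spread of influence through a social network,'' in \emph{Proceedings of the 9th ACM SIGKDD Conference}, 2003, pp. 137--146.

\bibitem{samuelsson}
B.~Samuelsson and J.~E.~S. Socolar, ``Exhaustive percolation on random networks,'' \emph{Physical Review E}, vol.~74, 2006, arXiv:nlin/0605047.

\bibitem{ackerman}
E.~Ackerman, O.~Ben-Zwi, and G.~Wolfovitz, ``Combinatorial model and bounds for target set selection,'' \emph{Theoretical Computer Science}, vol. 411, pp. 4017--4022, 2010.

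\bibitem{janson}
S.~Janson, T.~{\L}uczak, T.~Turova, and T.~Vallier, ``Bootstrap percolation on the random graph $G_{n,p}$,'' \emph{Annals of Applied Probability}, vol.~22, pp. 1989--2047, 2012.

\bibitem{feige}
U.~Feige, M.~Krivelevich, and D.~Reichman, ``Contagious sets in random graphs,'' arXiv:1602.01751, 2016.

\bibitem{guggiola}
A.~Guggiola and G.~Semerjian, ``Minimal contagious sets in random regular graphs,'' arXiv:1407.7361, 2014.

\bibitem{brzozowski}
J.~A. Brzozowski and C.-J.~H. Seger, \emph{Asynchronous Circuits}. Springer, 1995.

\bibitem{chaiken}
S.~Chaiken, ``A combinatorial proof of the all minors matrix tree theorem,'' \emph{SIAM Journal on Algebraic and Discrete Methods}, vol.~3, pp. 319--329, 1982.

\bibitem{shorack}
G.~R. Shorack and J.~A. Wellner, \emph{Empirical Processes with Applications to Statistics}. Wiley, 1986.

\end{thebibliography}

\end{document}
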